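\documentclass[10pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathcal{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\pb}{\bar{p}}
\newcommand{\ii}{\mathrm{i}}

\begin{document}

\title{On the price of iterating one-step prediction models\\ under bounded disturbances}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a stable single-input, single-output linear system with amplitude-bounded input and a bounded additive disturbance. Suppose that linear multi-step predictors of order $o$ are given, with valid worst-case error bounds at the horizons $1,\ldots,\pb$. We convert them into a single one-step model of order at most $o+\pb-1$, by convex optimization and one spectral factorization, without further knowledge of the system. The errors of its iterates are at most $4\sqrt{e\pb}$ times the given bounds. The bounds obtained by propagating its one-step error are at most $4\sqrt{e}\,\pb$ times the given ones. Both orders in $\pb$ are optimal over this class of systems, even if linear one-step models of any order are admitted. We also quantify the conflict between short and long horizons. A loss of a large factor $R$ at the first step is always compatible with a loss growing at exponential rate $O(R^{-2})$ along the horizon, and for some moving-average disturbances it forces a rate of at least $R^{-2-o(1)}$.
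\end{abstract}

\section{Introduction}

Terzi, Fagiano, Farina and Scattolini \cite{TFFS18} proposed to base robust model predictive control (MPC) on a separate predictor for each step of the horizon, because the resulting worst-case error bounds are tighter than those of an iterated one-step model. This manuscript determines how much tighter they can be, for linear predictors of stable single-input, single-output linear systems with bounded additive disturbances. If the horizon is $\pb$ and the one-step model may use $\pb-1$ more past samples, the largest possible advantage is of order $\sqrt{\pb}$ for the actual errors and of order $\pb$ for the propagated error bounds. A one-step model that attains these orders can be computed from the multi-step predictors and their bounds alone.

\section{Problem formulation}\label{S:problem}

Let $k\in\mathbb{Z}$ be the time variable and $w$ the delay operator, $(wy)(k)=y(k-1)$. For a series $F=\sum_jF[j]w^j$ we write $\|F\|_1\doteq\sum_j|F[j]|$. The symbol $[F]_{<p}$ denotes the part of $F$ with powers $j<p$, and similarly for other ranges. A quotient inside these brackets is expanded at $w=0$. All models have real coefficients. The system has input $u$, output $z$ and measured output $y$:
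\begin{equation}\label{E:system}
y=z+d,\qquad z=Gu.
\end{equation}

\begin{assumption}\label{A:plant} (Plant and input)
$G=\sum_{j\geq1}G[j]w^j$ with $\|G\|_1<\infty$. The input is any sequence with $|u(k)|\leq\bar u$ for all $k$, where $\bar u>0$.\hfill$\square$
\end{assumption}

\begin{assumption}\label{A:dist} (Disturbance)
$d$ is any element of a nonempty set $\D$ of sequences. This set is uniformly bounded, invariant under time shifts, and independent of the input.\hfill$\square$
\end{assumption}

Assumption \ref{A:dist} covers colored noise and the effect of process disturbances on the measurements. The setting of \cite{TFFS18} corresponds to a rational $G$ and to $\D=\{d:|d(k)|\leq\bar d\ \ \forall k\}$ with $\bar d>0$. We call this choice of $\D$ the \emph{box case}.

A \emph{$p$-step predictor of order $o$} computes $\hat z(k+p)$ as a linear function of $y(k-o+1),\ldots,y(k)$ and $u(k-o+1),\ldots,u(k+p-1)$. Equivalently,
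\begin{equation}\label{E:predictor}
y(k+p)-\hat z(k+p)=(f_py-b_pu)(k+p),\qquad f_p\equiv1 \bmod w^p,\quad b_p(0)=0,
\end{equation}
where $f_p$ and $b_p$ are polynomials of degree at most $o+p-1$. For any two polynomials $f,b$, the worst-case error over all trajectories is
\begin{equation}\label{E:error}
\E(f,b)\doteq\sup_{u,d,k}|(fy-bu)(k)|=\sup_{d\in\D}|(fd)(0)|+\bar u\,\|fG-b\|_1 .
\end{equation}
We denote by $\delta_p^o$ the infimum of $\E$ over the $p$-step predictors of order $o$. Errors are measured with respect to $y$. Errors with respect to $z$ are treated in Corollary \ref{C:z}.

A \emph{one-step model of order $M$} is a recursion $qy=bu$, where $q,b$ have degree at most $M$, $q(0)\neq0$ and $b(0)=0$. Its poles are the reciprocals of the zeros of $q$. Suppose that it is initialized with the measurements up to time $k$ and then iterated with the planned inputs. The prediction error $\xi$ vanishes up to time $k$ and satisfies $q\xi=qy-bu$ afterwards. Hence $\xi(k+p)=(\psi_p(qy-bu))(k+p)$, where $\psi_p\doteq[1/q]_{<p}$. This gives two measures of accuracy:
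\begin{equation}\label{E:IT}
I_p\doteq\E(\psi_pq,\psi_pb),\qquad T_p\doteq\|\psi_p\|_1\,\E(q,b)\geq I_p .
\end{equation}
The \emph{iterated error} $I_p$ is the true worst-case error after $p$ iterations. The \emph{propagated bound} $T_p$ results when the one-step residual is treated as an arbitrary bounded disturbance, as in tube-based MPC \cite{MSR05}. Neither quantity changes when $(q,b)$ is rescaled.

Three arguments for multi-step predictors are given in \cite{TFFS18}:
\begin{enumerate}
\item they are identified by convex programs, whereas minimizing the simulation error of a one-step model is nonconvex;
\item their error bounds are smaller than those of an iterated model;
\item they avoid a compromise between short and long horizons.
\end{enumerate}
The second point is proved in \cite[Theorem 1]{TFFS21} for models of equal order, without an estimate of the gap. The size of the gap matters, because independent predictors do not fit standard robust MPC and call for dedicated schemes \cite{TFFS21,SFZK23,SC26}; see \cite{KWBZ22} for a comparison of the two model structures. One-step models are tuned with the help of multi-step information in \cite{TFFS19,LF20}, and their bounds are evaluated after the fit. Direct and iterated predictors have also been compared in mean square \cite{MSW06,McE15,SLPM26}. A square-root dependence on the horizon appears in \cite{JZLC26} for a different question, the computational cost of learning sequence models in Hellinger distance. We know of no earlier estimate of the worst-case gap that holds for all systems \eqref{E:system}. This leads to the following problem.
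\vspace{0.2cm}\\
\textbf{Problem 1} Let Assumptions \ref{A:plant}--\ref{A:dist} hold and let $\pb\geq2$. For $p=1,\ldots,\pb$, let predictors \eqref{E:predictor} of order $o$ and numbers $\delta_p>0$ be given, with
\begin{equation}\label{E:given}
\E(f_p,b_p)\leq\delta_p .
\end{equation}
Find a one-step model for which the ratios $I_p/\delta_p$ and $T_p/\delta_p$ are small for all $p\leq\pb$, and determine how small they can be guaranteed to be.\hfill$\square$
\vspace{0.2cm}\\
The origin of the bounds \eqref{E:given} is irrelevant, but they must hold on all trajectories. Section \ref{S:construction} constructs the model and section \ref{S:lower} gives the lower bounds.

\section{Deriving a one-step model:\\ a spectral factorization approach}\label{S:construction}

The construction has one tuning parameter, $\mu>1$. We put
\[
r\doteq\sqrt{1-1/\mu},\qquad L\doteq o+\pb-1,\qquad \Gamma_0\doteq\sqrt\mu,\qquad \Gamma_p\doteq\sqrt{\mu}\;r^{-(p-1)}\quad(p\geq1).
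\]
We write $\langle\cdot\rangle$ for the mean over the circle $|w|=r$, and $|F|_r^2\doteq\langle|F|^2\rangle=\sum_j|F[j]|^2r^{2j}$. There are three steps.
\begin{enumerate}
\item Assign a weight to each predictor by maximizing a concave function.
\item Obtain $q$ as a spectral factor of the weighted predictors.
\item Obtain $b$ from a linear program (LP).
\end{enumerate}
None of them uses $G$, $\D$, $\bar u$ or any data.

\subsection{The output polynomial}

For weights $c_p\geq0$ with $\sum_{p=1}^{\pb}c_p=1$, let $S_c\doteq\sum_pc_p|f_p|^2/\delta_p^2$. We choose
\begin{equation}\label{E:weights}
c\in\arg\max_c\;\langle\log S_c\rangle .
\end{equation}
On the circle $|w|=r$, the function $S_c$ is a nonzero, nonnegative, even trigonometric polynomial of degree at most $L$. By the Fej\'er--Riesz theorem there is a real polynomial $q$ of degree at most $L$ such that
\begin{equation}\label{E:factor}
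|q|^2=S_c\ \text{ on }|w|=r,\qquad q\neq0\ \text{ in }|w|<r .
\end{equation}
Define $H_p\doteq f_p/(\delta_pq)$ and $H_p^\#(w)\doteq H_p(r^2/w)=\sum_{j\geq0}H_p[j]\,r^{2j}w^{-j}$.

\begin{lemma}\label{L:factor}
The maximum in \eqref{E:weights} is attained, and:
\begin{enumerate}
\item each $H_p$ is analytic on $|w|\leq r$, and $|H_p|_r\leq1$;
\item each $H_p^\#$ is summable, and $q=\sum_pc_pH_p^\#f_p/\delta_p$.\hfill$\square$
\end{enumerate}
\end{lemma}
\noindent\textbf{Proof.} See the appendix.
\vspace{0.2cm}

The two claims control the two sources of error. Since $f_p\equiv1 \bmod w^p$, we have
\begin{equation}\label{E:phi}
\phi_p\doteq\psi_p/\delta_p=[H_p]_{<p},\qquad |\phi_p|_r\leq1 ,
\end{equation}
so the first claim limits the amplification of the residuals. The second claim expresses the residual through the present and \emph{future} errors of the given predictors, which are bounded by \eqref{E:given}.

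The criterion \eqref{E:weights} is an analogue of the Kiefer--Wolfowitz criterion in optimal design \cite{KW60}. The use of a circle of radius $r<1$ to pass from $\ell_2$ to $\ell_1$ estimates is borrowed from Nikolski's proof \cite{Nik06} of Sch\"affer's inequality for matrix inverses \cite{Sch70}.

\subsection{The input polynomial}

Lemma \ref{L:factor} suggests the input filter
\[
\tilde b\doteq\sum_pc_pH_p^\#b_p/\delta_p .
\]
It has no powers above $L$, but in general it is not causal. We therefore put $\phi_0\doteq1$ and choose a polynomial $b$ of degree at most $L$, with $b(0)=0$, that solves
\begin{equation}\label{E:LP}
\begin{array}{c}
\lambda^*=\min\limits_{b,\lambda}\ \lambda\\
\text{subject to}\\
\big\|[\phi_p(\tilde b-b)]_{>0}\big\|_1\leq\lambda\,\Gamma_p,\qquad p=0,\ldots,\pb .
\end{array}
\end{equation}
Only the coefficients $\tilde b[j]$ with $-\pb<j\leq L$ enter \eqref{E:LP}, so this is a finite LP.

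\subsection{Guaranteed error bounds}

\begin{theorem}\label{T:upper}
Under the hypotheses of Problem 1, the model $(q,b)$ given by \eqref{E:weights}, \eqref{E:factor} and \eqref{E:LP} has order at most $o+\pb-1$ and poles of modulus at most $1/r$. For $p=1,\ldots,\pb$ it satisfies
\[
I_p\leq4\,\Gamma_p\,\delta_p,\qquad T_p\leq4\sqrt p\;\Gamma_p\,\delta_p .
\]
In particular:
\begin{enumerate}
\item with $\mu=\pb$, we have $I_p\leq4\sqrt{e\pb}\;\delta_p$ and $T_p\leq4\sqrt{e\,p\,\pb}\;\delta_p$;
\item with $\mu=R^2/16$ and $R\geq6$, we have $I_p\leq R\exp\big(16(p-1)/R^2\big)\,\delta_p$.\hfill$\square$
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See the appendix.
\vspace{0.2cm}

These factors do not depend on the order or the damping of the plant, on the disturbance set, or on $o$. In the box case the same order in $\pb$ holds for the noise-free output, which is the quantity bounded in \cite{TFFS18}. It holds even when the given bounds are much smaller than $\bar d$.

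\begin{corollary}\label{C:z}
Let Assumption \ref{A:plant} hold in the box case, and let $\pb\geq2$. Suppose that predictors of order $o$ satisfy $|z(k+p)-\hat z(k+p)|\leq\tau_p$ on all trajectories, for $p=1,\ldots,\pb$. From them, the numbers $\tau_p$ and $\bar d$ one can compute a one-step model of order at most $o+\pb-1$ whose iterates satisfy $|z(k+p)-\hat z(k+p)|\leq12\sqrt{e\pb}\;\tau_p$ for $p=1,\ldots,\pb$.\hfill$\square$
\end{corollary}
\noindent\textbf{Proof.} See the appendix.

\subsection{Tuning aspects and limitations}

A small $\mu$ favors the first steps and a large $\mu$ slows down the growth of the bounds. The proof of Theorem \ref{T:upper} shows that the factor $4$ can be replaced by the computable number $1+\bar u\lambda^*\leq4$. It also gives the residual bound $\E(q,b)\leq(1+\bar u\lambda^*)\sqrt\mu$, and the estimate of $T_p$ remains valid when this bound is propagated in place of $\E(q,b)$. The result is thus a linear model with a known additive disturbance bound, which is the form required by standard robust MPC.

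Some increase of the order is unavoidable. Take $G=0$, and let $\D$ consist of the sequences with $d(k)=-d(k-2)$ and $|d(k)|\leq1$. Then $\delta_2^1=0$, while every model of order one has $I_2\geq1$.

The model may be slightly unstable. With $\mu=\pb$, its poles raised to the power $\pb-1$ have modulus at most $\sqrt e$. Theorem \ref{T:tradeoff} below shows that no system-independent factor is possible if stability is imposed.

\section{Lower bounds}\label{S:lower}

\subsection{Dependence on the horizon}

\begin{theorem}\label{T:lower}
Let $\pb\geq6$, and fix either one of the inequalities
\begin{equation}\label{E:lower}
\max_{p\leq\pb}\frac{I_p}{\delta_p^o}\geq\frac{\sqrt{\pb}}{250},
\qquad\qquad
\max_{p\leq\pb}\frac{T_p}{\delta_p^o}\geq\frac{\pb}{250}.
\end{equation}
\begin{enumerate}
\item There are a system satisfying Assumptions \ref{A:plant}--\ref{A:dist} and an order $o$ such that the inequality holds for every one-step model, of any order.
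\item For every $\ell\in\mathbb{N}$ there are a system in the box case, with a stable rational plant of some order $n$, and an order $o\geq n$, such that the inequality holds for every one-step model of order at most $o+\ell$.\hfill$\square$
\end{enumerate}
\end{theorem}
\noindent\textbf{Proof.} See the appendix.
\vspace{0.2cm}

Both orders in claim 1 of Theorem \ref{T:upper} are therefore optimal. In claim 1 of Theorem \ref{T:lower}, the set $\D$ is defined by amplitude bounds on three filtered versions of $d$, and no amount of memory closes the gap. Claim 2 shows that the gap is present in the setting of \cite{TFFS18}, without undermodeling. Some limit on the order is needed there, because in the box case a long enough impulse response model has $T_p$ arbitrarily close to $\bar d$.

\subsection{Short versus long horizons}

The next result concerns moving averages of an arbitrary bounded sequence. It shows that the exponent $2$ in claim 2 of Theorem \ref{T:upper} is optimal.

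\begin{theorem}\label{T:tradeoff}
For every $\alpha\in(0,1)$ and every sufficiently large $R$ there are a polynomial $g$ and an order $o$ with the following property. Let $G=w$ and $\D=\{gv:|v(k)|\leq1\ \ \forall k\}$. Then every one-step model, of any order, with $I_1\leq R\,\delta_1^o$ has a pole of modulus at least $\exp(R^{-2-\alpha})$, and
\[
I_p\geq R^{-2}\exp\big(p\,R^{-2-\alpha}\big)\,\delta_p^o\qquad\text{for all }p\geq1 .
\]
\hfill$\square$
\end{theorem}
\noindent\textbf{Proof.} See the appendix.
\vspace{0.2cm}

On these systems every stable model loses more than a factor $R$ at the first step, although all signals are bounded. With $R=\pb^{\,1/(2+2\alpha)}$ and $\pb$ large, every model loses at least a factor $R$ at one of the two horizons $1$ and $\pb$. The filter $g$ is built from a Blaschke product. Blaschke products with spread-out coefficients also underlie the lower bounds in Sch\"affer's problem \cite{SZ17}, where the quantity to be estimated is different.

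\subsection{Minimizing the one-step error}

The obvious alternative to section \ref{S:construction} is to minimize $I_1$. Its worst-case loss is exponential and can be found exactly. The example is a bounded noncausal autoregression, a familiar object in non-Gaussian prediction \cite{Ros00}.

\begin{proposition}\label{P:greedy}
Let Assumptions \ref{A:plant}--\ref{A:dist} hold, $\pb\geq2$ and $M\geq o+\pb-1$.
\begin{enumerate}
\item Every model that minimizes $I_1$ among the models of order at most $M$ satisfies $I_p\leq T_p\leq(2^p-1)\,\delta_p^o$ for $p\leq\pb$.
\item For every $\sigma\in(1,2)$ there is a system for which the minimizer is unique up to scaling and satisfies $I_p\geq(\sigma^p-1)\,\delta_p^o$ for all $p$.\hfill$\square$
\end{enumerate}
\end{proposition}
\noindent\textbf{Proof.} See the appendix.

\section{Conclusions}

For stable single-input, single-output linear systems with bounded additive disturbances, the model with the smallest one-step error can be exponentially worse than multi-step predictors. This loss is due to the fitting criterion. With $\pb-1$ additional lags, convex programs and a spectral factorization give a one-step model that loses a factor of order $\sqrt{\pb}$ in actual error and $\pb$ in the propagated bound. Neither order can be improved in general. The examples in Theorems \ref{T:lower} and \ref{T:tradeoff} have high order and the constants are not optimized, so they do not describe typical plants. Closed-loop performance is not addressed here.

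\section*{Appendix}

\subsection*{Proof of Lemma \ref{L:factor}}

The objective in \eqref{E:weights} is finite, because the logarithm of a nonzero nonnegative trigonometric polynomial is integrable. It is upper semicontinuous by Fatou's lemma. Hence a maximizer $c$ exists.

\noindent\emph{Proof of claim 1).} Let $X=|f_p|^2/(\delta_p^2S_c)=|H_p|^2$ on $|w|=r$. Moving $c$ towards the $p$-th vertex of the simplex gives
\[
\big\langle t^{-1}\log(1+t(X-1))\big\rangle\leq0,\qquad 0<t\leq1/2 .
\]
The integrand is at least $-2\log2$ and increases to $X-1$ as $t$ decreases to $0$. By monotone convergence, $\langle X\rangle\leq1$. The rational function $H_p$ is therefore square integrable on the circle and has no pole on it. By \eqref{E:factor} it has no pole inside.

\noindent\emph{Proof of claim 2).} By claim 1, the series $H_p^\#$ converges absolutely for $|w|\geq r$, so it is summable. It equals $\overline{H_p}$ on $|w|=r$. Dividing $|q|^2=S_c$ by $\bar q$ gives the identity on this circle, hence also for the coefficients.

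\subsection*{Proof of Theorem \ref{T:upper}}

\noindent\emph{Step 1: an $\ell_1$ estimate.} For $0\leq p\leq\pb$ and every real $\omega$,
\begin{equation}\label{E:key}
\sum_{i=1}^{\pb}c_i\,\big\|\phi_p(w)H_i^\#(e^{\ii\omega}w)\big\|_1\leq\Gamma_p .
\end{equation}
To see this, call the $i$-th product $F_i$. It has no powers above $p'=\max(p-1,0)$, so the Cauchy--Schwarz inequality gives
\[
\|F_i\|_1\leq\Big(\sum_{j\leq p'}r^{-2j}\Big)^{1/2}|F_i|_r=\Gamma_p|F_i|_r .
\]
By \eqref{E:factor}, $\sum_ic_i|H_i^\#|^2=1$ at every point of the circle $|w|=r$. Together with \eqref{E:phi} and $\phi_0=1$, this yields
\[
\sum_ic_i|F_i|_r\leq\Big(\sum_ic_i|F_i|_r^2\Big)^{1/2}=|\phi_p|_r\leq1,
\]
which proves \eqref{E:key}.

\noindent\emph{Step 2: the error in terms of $\lambda^*$.} On every trajectory the signals $\epsilon_i\doteq(f_iy-b_iu)/\delta_i$ are bounded by $1$. All signals are bounded and all filters are summable, so Lemma \ref{L:factor} gives
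\begin{equation}\label{E:split}
\phi_p(qy-bu)=\sum_ic_i\phi_pH_i^\#\epsilon_i+\phi_p(\tilde b-b)u .
\end{equation}
The value of the left side at time $k$ does not depend on $u(k),u(k+1),\ldots$. We may therefore set these inputs to zero, which gives another admissible trajectory. On it, the first term on the right is at most $\Gamma_p$ in absolute value, by \eqref{E:key}. The second is at most $\bar u\lambda^*\Gamma_p$ at time $k$, by \eqref{E:LP}. Thus
\begin{equation}\label{E:cert}
\E(\phi_pq,\phi_pb)\leq(1+\bar u\lambda^*)\,\Gamma_p,\qquad p=0,\ldots,\pb .
\end{equation}

\noindent\emph{Step 3: $\bar u\lambda^*\leq3$.} By \eqref{E:error} and \eqref{E:given}, the series $E_i\doteq(f_iG-b_i)/\delta_i$ satisfy $\|E_i\|_1\leq1/\bar u$. By Lemma \ref{L:factor}, the series $\Delta\doteq qG-\tilde b$ equals $\sum_ic_iH_i^\#E_i$. Hence \eqref{E:key} gives
\begin{equation}\label{E:delta}
\big\|\phi_p(w)\Delta(e^{\ii\omega}w)\big\|_1\leq\Gamma_p/\bar u\qquad\text{for all }\omega .
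\end{equation}
For integers $l\geq0$ define
\[
\chi_l(j)\doteq\max\{0,\,1-|j+l\pb|/\pb\},\qquad \Delta_l\doteq\sum_j\chi_l(j)\Delta[j]w^j,
\]
and let $b^\circ\doteq\tilde b+\sum_{l\geq0}\Delta_l$. The sum $\sum_l\chi_l(j)$ equals $1$ for $j\leq0$ and $0$ for $j\geq\pb$. So $b^\circ[j]=(qG)[j]=0$ for $j\leq0$, and $b^\circ[j]=0$ for $j>L$. Thus $b^\circ$ is an admissible polynomial in \eqref{E:LP}.

Let $\mathrm{P}$ be the probability measure whose density is the Fej\'er kernel, so that $\chi_0(j)=\int e^{\ii j\omega}\,d\mathrm{P}(\omega)$. Then
\[
\phi_p\Delta_l=\int e^{\ii l\pb\omega}\,\phi_p(w)\Delta(e^{\ii\omega}w)\,d\mathrm{P}(\omega).
\]
The left side contains only powers $j$ with $-\pb<j+l\pb<2\pb$. Each $j$ satisfies this condition for at most three values of $l$. Summing over $j$ and $l$ and using \eqref{E:delta},
\[
\|\phi_p(\tilde b-b^\circ)\|_1\leq3\int\big\|\phi_p(w)\Delta(e^{\ii\omega}w)\big\|_1\,d\mathrm{P}(\omega)\leq3\Gamma_p/\bar u .
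\]

\noindent\emph{Step 4: conclusion.} Since $\psi_p=\delta_p\phi_p$, \eqref{E:cert} gives $I_p\leq4\Gamma_p\delta_p$. For $p=0$ it gives $\E(q,b)\leq4\sqrt\mu$. By \eqref{E:phi} and the Cauchy--Schwarz inequality, $\|\psi_p\|_1\leq\sqrt p\,r^{-(p-1)}\delta_p$, and the bound on $T_p$ follows. The bound on the poles follows from \eqref{E:factor}. Claim 1 uses $(1-1/\pb)^{-(\pb-1)}\leq e$. Claim 2 uses $-\log(1-x)\leq2x$ for $0\leq x\leq1/2$.

\subsection*{Proof of Corollary \ref{C:z}}

In the box case, a predictor $(f,b)$ of the form \eqref{E:predictor} has worst-case error
\[
\bar d\,\|f-1\|_1+\bar u\,\|fG-b\|_1=\E(f,b)-\bar d
\]
with respect to $z$. Let $\tau_i=\min_p\tau_p$. If $\tau_i\geq\bar d/2$, apply claim 1 of Theorem \ref{T:upper} with $\delta_p=\tau_p+\bar d\leq3\tau_p$.

Otherwise, take $(q,b)=(f_i,b_i)$ as the one-step model. Then $\|q-1\|_1<1/2$, so $\|\psi_p\|_1\leq2$. Moreover $\psi_pq-1=[\psi_p(q-1)]_{\geq p}$. Hence the error of the $p$-th iterate with respect to $z$ is at most $\|\psi_p\|_1\tau_i\leq2\tau_p$.

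\subsection*{Proof of Theorem \ref{T:lower}}

The Rudin--Shapiro polynomials \cite{Rud59} are defined by $A_1=B_1=1$, $A_{2m}=A_m+w^mB_m$ and $B_{2m}=A_m-w^mB_m$. When $m$ is a power of two, $A_m$ and $B_m$ each have $m$ coefficients, all equal to $\pm1$, and
\begin{equation}\label{E:RS}
A_m(w)A_m(1/w)+B_m(w)B_m(1/w)=2m .
\end{equation}
Let $m$ be the largest power of two with $6m\leq\pb$, so that $m>\pb/12$. For $\eta\geq1$ and $\Lambda\geq2$ put
\[
x_0=\eta,\quad x_1=A_m,\quad x_2=B_m,\qquad x=x_0+\Lambda w^{2m}x_1+\Lambda^2w^{4m}x_2 .
\]
For $1\leq p\leq6m$ put $t(p)=\lceil p/(2m)\rceil-1$ and $\theta_p=2\Lambda^{t(p)}$. The large factor $\Lambda$ makes the horizons in the three blocks test $x_0$, $x_1$ and $x_2$ separately. The first half of the next lemma is a trace argument of the kind used to bound projection constants from below.

\begin{lemma}\label{L:obstruction}
Given $m$ and $\eta$, there is $\Lambda\geq2$ with the following property. Let $\nu$ be a seminorm on the summable power series with $\nu(wF)=\nu(F)$. Let $V$ be a subspace of these series, with linear functionals $\gamma_0,\ldots,\gamma_{2m-1}$, such that for all $F\in V$, $j\geq0$ and $0\leq i<2m$
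\begin{equation}\label{E:hyp}
|F[j]|\leq\eta\,\nu(F),\qquad |F[i]-\eta\gamma_i(F)|\leq2\nu(F),\qquad\sum_{l=0}^{2m-1}|\gamma_l(F)|\leq2\nu(F).
\end{equation}
Let $s(0)=\eta$ and $w^js\in V$ for $0\leq j<6m$, and put $\psi_p=[x/s]_{<p}$. Then
\[
\max_{p\leq6m}\frac{\nu(s\psi_p)}{\theta_p}\geq\frac{m\eta}{8(m+2\eta^2)},\qquad
\max_{p\leq6m}\frac{\nu(s)\|\psi_p\|_1}{\theta_p}\geq\frac{m}{4\eta}.
\]
\hfill$\square$
\end{lemma}

\noindent\textbf{Proof.} Let $R$ be the maximum under consideration. We may assume $R\leq m$. From $s(0)=\eta$, \eqref{E:hyp} and $\psi_1=1$ we get $1\leq\nu(s)\leq2R\leq2m$. So the coefficients of $s$ are at most $2m\eta$ in absolute value. It follows that $\nu(s)\|[x_t/s]_{<j}\|_1\leq C$ for $t\leq2$ and $j\leq6m$, where $C\geq1$ depends only on $m$ and $\eta$. Take $\Lambda=2C$. For $p=2mt+i$ with $1\leq i\leq2m$,
\[
\psi_p=\Lambda^tw^{2mt}[x_t/s]_{<i}+\sum_{l<t}\Lambda^lw^{2ml}[x_l/s]_{<p-2ml}.
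\]
The last sum has $\ell_1$ norm at most $\Lambda^t/\nu(s)$. Recall that $\nu(s\phi)\leq\nu(s)\|\phi\|_1$ for every polynomial $\phi$, and note that $2R+1\leq4R$. For $t=0,1,2$ and $1\leq i\leq2m$ we obtain, for the first and the second maximum respectively,
\begin{equation}\label{E:tests}
\nu\big(s[x_t/s]_{<i}\big)\leq4R,\qquad\qquad\nu(s)\,\big\|[x_t/s]_{<i}\big\|_1\leq4R .
\end{equation}

For the first maximum, consider the linear map $\Pi F\doteq s[F/s]_{<2m}$. It takes values in $V$ and satisfies $\Pi F\equiv F\bmod w^{2m}$. Since $\Pi(w^jx_t)=w^js[x_t/s]_{<2m-j}$, we have $\nu(\Pi(w^jx_t))\leq4R$ for $0\leq j<2m$. The case $t=0$ gives $\nu(\Pi w^i)\leq4R/\eta$. As $(\Pi w^i)[i]=1$, \eqref{E:hyp} gives
\[
\eta\,\gamma_i(\Pi w^i)\geq1-8R/\eta,\qquad 0\leq i<2m .
\]
On the other hand, \eqref{E:RS} implies that for $m\leq i<2m$
\[
2m\,w^i=\sum_{t=1}^2\ \sum_{j=0}^{2m-1}x_t[i-j]\;w^jx_t .
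\]
Apply $\gamma_i\circ\Pi$ and sum over these $m$ values of $i$. The last inequality in \eqref{E:hyp} gives
\[
\frac{2m^2}{\eta}\Big(1-\frac{8R}{\eta}\Big)\leq\sum_{t=1}^2\ \sum_{j=0}^{2m-1}2\,\nu\big(\Pi(w^jx_t)\big)\leq32\,mR,
\]
which is the first bound.

For the second maximum, multiply \eqref{E:RS} by the Taylor series of $1/s$ and take the constant coefficient. Using \eqref{E:tests} and $\nu(s)\geq1$,
\[
\frac{2m}{\eta}=\sum_{t=1}^2\ \sum_{j=0}^{m-1}x_t[j]\;(x_t/s)[j]\leq\sum_{t=1}^2\big\|[x_t/s]_{<m}\big\|_1\leq8R .
\]
This proves the lemma.
\vspace{0.2cm}

For the first inequality in \eqref{E:lower} we take $\eta\in[\sqrt m,2\sqrt m]$, and the lemma gives the lower bound $\sqrt m/36>\sqrt{\pb}/125$. For the second we take $\eta\in[1,2]$, and it gives $m/8>\pb/125$. In both cases the bound exceeds twice the right side in \eqref{E:lower}.

For each claim we shall construct a seminorm $\nu$ satisfying \eqref{E:hyp}, together with polynomials $h_0,h_1,h_2$ such that $h_t\equiv x_t\bmod w^{6m}$ and $\nu(h_t)\leq1$. Then
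\begin{equation}\label{E:sp}
s_p\doteq\sum_{t\leq t(p)}\Lambda^tw^{2mt}h_t\quad\text{satisfies}\quad s_p\equiv x\bmod w^p,\qquad\nu(s_p)\leq\theta_p .
\end{equation}
We also need a polynomial $a_0$ without zeros in $|w|\leq1$ such that $a_0x\equiv1\bmod w^{6m}$. A sufficiently long Taylor polynomial of the zero-free entire function $\exp(-[\log x]_{<6m})$ has these properties.

\vspace{0.2cm}
\noindent\emph{Proof of claim 1).} Let $K=2m(m+1)$ and
\[
\sigma_1=\sum_{j=1}^Kw^{6m2^j},\qquad\sigma_2=\sum_{j=K+1}^{2K}w^{6m2^j},\qquad h_0=\eta,\qquad h_t=x_t+\sigma_t\quad(t=1,2).
\]
Let $\mathcal{V}$ be the set of sequences $v$ with $|(h_tv)(k)|\leq1$ for all $k$ and $t=0,1,2$. Put $\nu(F)=\sup_{v\in\mathcal{V}}|(Fv)(0)|$, and let $V$ consist of all summable power series. The coefficients of a Laurent polynomial $Z$ can be read as a signal. Hence, if all coefficients of $h_0Z,h_1Z,h_2Z$ are bounded by $\beta$, then all coefficients of $FZ$ are bounded by $\beta\nu(F)$. The choice $Z=1$ gives the first inequality in \eqref{E:hyp}. Define
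\[
\zeta=\frac1K\sum_{t=1}^2x_t(w)\sigma_t(1/w),\qquad\gamma_i(F)=\frac{((1-\zeta)F)[i]}{\eta}.
\]
The coefficients of $\zeta$ are bounded by $1/K$. The nonzero differences $2^j-2^l$ are distinct. So for $t=1,2$ we have $\zeta h_t=x_t+\varrho_t$, where the coefficients of $\varrho_t$ are bounded by $(m+1)/K=1/(2m)$. Since $\eta\leq K$, the choice $Z=\zeta$ gives the second inequality in \eqref{E:hyp}. Next, $(1-\zeta)h_0=\eta(1-\zeta)$ and $(1-\zeta)h_t=\sigma_t-\varrho_t$. In each of these, the absolute values of any $2m$ consecutive coefficients sum to at most $2\eta$. The choices $Z=(1-\zeta)\sum_{i=0}^{2m-1}\pm w^{-i}$ give the third inequality.

Take $G=w$, $\bar u=1$ and $\D=\{a_0^{-1}v:v\in\mathcal{V}\}$. Then $\E(f,b)=\nu(f/a_0)+\|wf-b\|_1$, and $\delta_p^o\geq1$ by \eqref{E:hyp}. For $o$ large enough, the pairs $(a_0s_p,wa_0s_p)$ are predictors of order $o$, so $\delta_p^o\leq\theta_p$ for $p\leq6m$. Given any one-step model, scale it so that $q(0)=1$ and put $s=q/a_0$. Then $s(0)=\eta$, and $[1/q]_{<p}=[x/s]_{<p}$ for $p\leq6m$. Moreover $I_p\geq\nu(s\psi_p)$ and $T_p\geq\nu(s)\|\psi_p\|_1$. Lemma \ref{L:obstruction} concludes the proof.

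\vspace{0.2cm}
\noindent\emph{Proof of claim 2).} Let $D=\ell+12m$, $N=3D$ and $h=x_0+w^Dx_1+w^{2D}x_2$. For all but finitely many $\eta$, the polynomial $h$ does not vanish at any $N$-th root of unity. Choose such an $\eta$ in the required interval, and let $\check h$ be the inverse of $h$ modulo $w^N-1$, of degree less than $N$. Let $\gamma_0(F),\ldots,\gamma_{N-1}(F)$ be the coefficients of $\check hF$ reduced modulo $w^N-1$, and put $\nu(F)=\sum_l|\gamma_l(F)|$. This is a shift-invariant seminorm, and it is a norm on the space $V$ of polynomials of degree less than $N$. For $F\in V$ and $0\leq j<N$,
\[
F[j]=\sum_l\gamma_l(F)\,h[(j-l)\bmod N].
\]
Here $h[0]=\eta$ and all other coefficients of $h$ lie in $\{0,\pm1\}$, so \eqref{E:hyp} holds. Let $h_t$ be the reduction of $w^{-tD}h$ modulo $w^N-1$. Then $\nu(h_t)=1$, $h_t\equiv x_t\bmod w^{6m}$ and $\deg h_t<2D+m$. In particular $\deg s_p<2D+6m$.

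We now realize $\nu$ by means of a stable plant. Put $g=\check h\sum_{j=0}^Jw^{jN}$. For $F\in V$, splitting $\check hF$ into two blocks of length $N$ shows that $\|gF\|_1=J\nu(F)+\|\check hF\|_1$. Since $V$ has finite dimension, we can choose $J$ so that $\|\check hF\|_1\leq J\nu(F)/2$ on $V$. Choose $\omega>0$ with $\sqrt2\,\omega\|g\|_1<\min_{|w|\leq1}|a_0|$, and an integer $Q\geq N+\deg a_0+\deg g$. For a power of two $K$, put
\[
a=a_0+\frac{\omega}{\sqrt K}\,w^QA_K(w^Q)\,g .
\]
By \eqref{E:RS}, $|A_K|\leq\sqrt{2K}$ on the closed unit disc, so $a$ has no zeros there. Also $ax\equiv1\bmod w^{6m}$. For $F\in V$ the $K+1$ blocks of $aF$ do not overlap, so $\|aF\|_1=\|a_0F\|_1+\omega\sqrt K\,\|gF\|_1$. For $K$ large and $\kappa=\omega J\sqrt K$ we obtain
\begin{equation}\label{E:equiv}
\kappa\,\nu(F)\leq\|aF\|_1\leq2\kappa\,\nu(F),\qquad F\in V .
\end{equation}

Take the box case with $\bar d=1$ and $G=w/a$. The plant is stable and has order $n=\deg a$. Let $o=n+2D+6m$. The pairs $(as_p,ws_p)$ are predictors of order $o$ that cancel the input exactly. By \eqref{E:sp} and \eqref{E:equiv}, $\delta_p^o\leq2\kappa\theta_p$ for $p\leq6m$, whatever the value of $\bar u$.

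Suppose that for arbitrarily large $\bar u$ some model of order at most $o+\ell$, scaled so that $q(0)=1$, violates the chosen inequality. Let $R$ be the right side of that inequality. The case $p=1$ gives $\|q\|_1+\bar u\|qG-b\|_1\leq4\kappa R$. Along a subsequence the models therefore converge to a pair with $qG=b$. For this limit $q=as$, where $s=b/w$ is a polynomial with $s(0)=\eta$ and $\deg s\leq o+\ell-n=N-6m$. The polynomials $\psi_p=[1/q]_{<p}$ depend continuously on $q$, and in the limit they equal $[x/s]_{<p}$ for $p\leq6m$. Hence $\|q\psi_p\|_1\leq2\kappa R\theta_p$, respectively $\|q\|_1\|\psi_p\|_1\leq2\kappa R\theta_p$, for all $p\leq6m$. By \eqref{E:equiv}, the corresponding maximum in Lemma \ref{L:obstruction} is at most $2R$, a contradiction. The claim thus holds for all large $\bar u$.

\subsection*{Proof of Theorem \ref{T:tradeoff}}

Put $\varepsilon=\alpha/8$ and $K=1+8/\varepsilon$, and fix an integer $J\geq8^{1/\varepsilon}$. Let $m$ be the largest even integer not exceeding $R^{2+\alpha}$. We assume that $R$ is large, in particular $m\geq K$. Put $N=Jm$, $\rho=e^{-K/m}$ and $C=4e^KR$.

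\noindent\emph{Step 1: many all-pass filters.} Each of the $m$ sectors $2\pi j/m<\arg w<2\pi(j+1)/m$ contains $J$ roots of $w^N+\rho^N$. A \emph{configuration} $Z$ consists of one root from each sector and is symmetric under conjugation. There are $J^{m/2}$ configurations. At most $2^{m/2}J^{(1-\varepsilon)m/2}$ of them share $\varepsilon m$ or more points with a given one. Greedy selection yields a family of at least $2^m$ configurations, any two of which share fewer than $\varepsilon m$ points. To $Z$ we associate
\[
B(w)=\prod_{\zeta\in Z}\frac{w-\zeta}{1-\bar\zeta w},\qquad B^*(w)=B(1/w)=\sum_{j\geq0}B[j]w^{-j}.
\]
The coefficients $B[j]$ are real, $BB^*=1$ and $|B(0)|=e^{-K}$.

Let $t\in\{e^{-1/m},1\}$. The Poisson kernel at radius $\rho/t$, normalized to have mean one, has total variation at most $4/(1-\rho/t)\leq8m/(K-1)=\varepsilon m$. There is one point of $Z$ in each sector. Comparing a Riemann sum with the integral, the average of the Poisson kernels of the points $\zeta/t$ is at most $1+\varepsilon$ everywhere. Therefore
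\begin{equation}\label{E:poisson}
\frac1m\sum_{\zeta\in Z}U(\zeta)\leq\frac{1+\varepsilon}{2\pi}\int_0^{2\pi}U(te^{\ii\omega})\,d\omega
\end{equation}
for every nonnegative $U$ that is continuous on $|w|\leq t$ and subharmonic inside. On the unit circle $|B'|$ is the sum of the Poisson kernels of the zeros, so $|B'|\leq2m$. Hence
\begin{equation}\label{E:Btail}
\sum_jj^2B[j]^2\leq4m^2,\qquad\|B\|_1\leq\sqrt m+\frac{2m}{\sqrt{m-1}}\leq4\sqrt m .
\end{equation}

\noindent\emph{Step 2: one of them forces instability.} We claim that for some $Z$ in the family, every real polynomial $q$ with $q(0)=1$ and $\|qB^*\|_1\leq C$ has a zero in $|w|\leq e^{-1/m}$. Suppose not. For each $Z$ choose a polynomial $q$ that violates this, and put $\beta=qB^*$. On the unit circle $|q|=|\beta|\leq C$, so $|q|\leq C$ on the disc. For $j\geq1$, \eqref{E:Btail} gives $|\beta[-j]|=|\sum_lq[l]B[l+j]|\leq2Cm/j$. So the coefficients of $\beta$ with index below $-m^3$ have Euclidean norm at most $2C/\sqrt m$.

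We now use Maurey's argument \cite{Pis81}. A vector in $\mathbb{R}^{m^3}$ of $\ell_1$ norm at most $C$ is the mean of a random vector whose values are $0$ or $\pm C$ times a coordinate vector. Averaging $M$ independent copies shows that it lies within Euclidean distance $C/\sqrt M$ of one of at most $(2m^3+1)^M$ fixed points. For $M=\lfloor m/(5\log_2m)\rfloor$ this number is less than $2^m$. Apply this to the vectors $(\beta[-1],\ldots,\beta[-m^3])$. We find two distinct configurations $Z,\hat Z$ in the family such that
\[
\big\|[\beta-\hat\beta]_{<0}\big\|_2\leq\frac{2C}{\sqrt M}+\frac{4C}{\sqrt m}\leq\frac{6C}{\sqrt M},
\]
where hats mark the objects associated with $\hat Z$ and $\|\cdot\|_2$ is the Euclidean norm of the coefficients. The function
\[
F=q\hat B-\hat qB-B\hat B\,[\beta-\hat\beta]_{\geq0}
\]
is analytic in the unit disc and continuous on its closure. On the unit circle it equals $B\hat B[\beta-\hat\beta]_{<0}$, so the mean of $|F|$ there is at most $6C/\sqrt M$. On $Z$ it equals $q\hat B$.

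Let $Y=Z\setminus\hat Z$, so that $|Y|\geq(1-\varepsilon)m$. For $\zeta\in Y$, the number $|\hat B(\zeta)|$ is at least the modulus at $\zeta$ of the Blaschke product over all the other $N-1$ roots of $w^N+\rho^N$. Differentiating $(w^N+\rho^N)/(1+\rho^Nw^N)$ at $\zeta$ gives
\[
|\hat B(\zeta)|\geq\frac{(1-\rho^2)N\rho^{N-1}}{1-\rho^{2N}}\geq\rho^N=e^{-JK}.
\]
By \eqref{E:poisson} with $U=|F|$ and $t=1$, the average of $|q|$ over $Y$ is at most $10e^{JK}C/\sqrt M$. The function $U=\log(C/|q|)$ is nonnegative and harmonic on $|w|\leq e^{-1/m}$, with $U(0)=\log C$. Jensen's inequality and \eqref{E:poisson} now give
\[
\log\frac{\sqrt M}{10e^{JK}}\leq\frac1{|Y|}\sum_{\zeta\in Y}\log\frac{C}{|q(\zeta)|}\leq\frac{1+\varepsilon}{1-\varepsilon}\log C .
\]
Divide by $\log R$ and let $R\to\infty$. The left side tends to $1+\alpha/2$, and the right side tends to $(1+\varepsilon)/(1-\varepsilon)\leq1+2\alpha/7$. So the inequality fails for all large $R$, which proves the claim.

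\noindent\emph{Step 3: the system.} Fix a configuration as in Step 2. Let $g=\sum_{j=0}^DB[j]w^{D-j}$, with $D$ so large that $\|w^{-D}gB-1\|_1\leq1/2$. For this disturbance filter,
\[
\E(f,b)=\|fg\|_1+\bar u\|wf-b\|_1,\qquad\tfrac12\|fB^*\|_1\leq\|fg\|_1\leq\tfrac32\|fB^*\|_1 .
\]
Taking for $f$ a long Taylor polynomial of $B/B(0)$, and $b=wf$, gives $\delta_1^o\leq2e^K$ for large $o$. Taking $f=1$ and $b=w$ gives $\delta_p^o\leq6\sqrt m$ for all $p$, by \eqref{E:Btail}.

Consider a model with $q(0)=1$ and $I_1\leq R\delta_1^o$. Then $\|qB^*\|_1\leq C$, so $q$ has a zero $w_0$ with $|w_0|\leq e^{-1/m}$. This gives the pole. The polynomial $F_p=\psi_pq$ vanishes at $w_0$, and $F_p-1$ is divisible by $w^p$. By the maximum principle applied to $(F_p-1)/w^p$, the maximum of $|F_p-1|$ on the unit circle is at least $e^{p/m}$. The maximum of $|F_p|$ there is at least $|F_p(0)|=1$, hence at least $e^{p/m}/2$. Since $|B^*|=1$ on the unit circle,
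\[
I_p\geq\tfrac12\|F_pB^*\|_1\geq\tfrac14e^{p/m}\geq\frac{e^{p/m}}{24\sqrt m}\,\delta_p^o .
\]
Finally, $m\leq R^{2+\alpha}$, and $24\sqrt m\leq R^2$ for large $R$.

\subsection*{Proof of Proposition \ref{P:greedy}}

\noindent\emph{Proof of claim 1).} Scale the minimizer so that $q(0)=1$. Let $(f,g)$ be polynomials of degree at most $M+j$, with $f$ divisible by $w^j$. We claim that $\E(f,g)\geq|f[j]|\,I_1$. By \eqref{E:error}, deleting the powers $0,\ldots,j$ from $g$ does not increase $\E$. If $f[j]\neq0$, division by $f[j]w^j$ then gives a one-step model of order at most $M$, and the claim follows by minimality.

Let $(f_p,b_p)$ be any $p$-step predictor of order $o$. Apply the claim to $(f,g)=(f_p,b_p)-\psi_j\,(q,b)$ for $0\leq j<p$, where $\psi_0=0$. Here $f[j]=(1/q)[j]$, so
\[
|(1/q)[j]|\,I_1\leq\E(f_p,b_p)+\|\psi_j\|_1I_1 .
\]
With $T_0=0$, this reads $T_{j+1}\leq2T_j+\E(f_p,b_p)$. Hence $T_p\leq(2^p-1)\,\E(f_p,b_p)$.

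\noindent\emph{Proof of claim 2).} Let $G=w$, $g=-\sum_{j\geq1}\sigma^{-j}w^{-j}$ and $\D=\{gv:|v(k)|\leq1\ \ \forall k\}$. Then $(1-\sigma w)g=1$. For a model with $q(0)=1$, the series $s=qg$ satisfies $s[0]-\sigma s[-1]=1$, and $s[j-1]=s[j]/\sigma$ for $j<0$. Therefore
\[
I_1\geq\|s\|_1\geq|s[0]|+\frac{\sigma}{\sigma-1}\,|s[-1]|\geq1 .
\]
Since $\sigma<2$, equality holds only for $s=1$ and $b=wq$, that is, for $q=1-\sigma w$. This model has $I_p=\|\psi_p\|_1=(\sigma^p-1)/(\sigma-1)$. The predictor $(f_p,b_p)=(1,w)$ shows that $\delta_p^o\leq\|g\|_1=1/(\sigma-1)$.

\end{document}
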